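\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{times,amsmath,amssymb,amsthm,booktabs,algorithm,algpseudocode,natbib}
\usepackage[colorlinks=true,linkcolor=blue,citecolor=blue]{hyperref}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\theoremstyle{definition}
\newtheorem{assumption}{Assumption}[section]
\newcommand{\E}{\mathbb E}
\newcommand{\Prob}{\mathbb P}
\newcommand{\KL}{\operatorname{KL}}
\newcommand{\out}{\operatorname{out}}
\newcommand{\Bin}{\operatorname{Bin}}
\newcommand{\Ber}{\operatorname{Ber}}
\newcommand{\eps}{\varepsilon}
\newcommand{\uL}{\underline L}
\title{Adaptively Secure Coin Flipping:\\Optimal Attacks and Limits}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
In collective coin flipping, $n$ parties broadcast messages to produce a common random bit, while an adversary corrupts up to $k$ of them during the execution. Ben-Or and Linial conjectured in 1985 that majority is essentially the best protocol. Haitner and Karidi-Heller showed that $\widetilde O(\sqrt n)$ corruptions force some output of any protocol, except with probability $(\log\log n)^{-\Omega(1)}$. They asked whether this probability can be made negligible, as it can for majority.

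We answer this question and determine the whole tradeoff. For every protocol and every $k$, an adaptive adversary forces some output except with probability $\frac12\exp(-\Omega(k/\sqrt n+k^2/n))$. The number and length of the messages are unrestricted, and majority matches the bound up to the constant in the exponent. In particular, $O(\sqrt{n\log(1/\delta)})$ corruptions give failure probability $\delta$, and a single corruption gives bias $\Omega(1/\sqrt n)$.

The proof uses a \emph{prefix-ratio truncation} resembling one in reverse-KL policy distillation. Truncating each party's likelihood ratio at its running minimum lets the adversary reproduce a target transcript law exactly. The cost is governed by the reverse KL divergence of the target, with no dependence on the number of rounds.
\end{abstract}

\section{Introduction}

Collective coin flipping asks a group of parties to generate a fair bit by public discussion, when some of them cheat and no cryptographic assumption is available \citep{benor1985}. If the cheaters are fixed in advance, there are protocols that tolerate linearly many of them \citep{feige1999}. These protocols hand the decision to a small committee, so they fail against an \emph{adaptive} adversary, who chooses whom to corrupt as the discussion unfolds. The majority of $n$ random bits tolerates order $\sqrt n$ adaptive corruptions. \citet{benor1985} conjectured that no protocol does essentially better.

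The main difficulty is that a party may speak many times. Its influence can then be spread over arbitrarily many messages, none of which is worth a corruption. \citet{haitner2020} overcame this difficulty and proved the conjecture up to polylogarithmic factors. Their attack fails with probability $(\log\log n)^{-\Omega(1)}$, whereas $\widetilde O(\sqrt n)$ corruptions control majority except with probability $2^{-\operatorname{polylog}n}$. They left open whether the latter guarantee holds for all protocols. Their theorem also leaves room for a protocol that tolerates $\omega(\sqrt n)$ corruptions, and it does not address budgets below $\sqrt n$.

We close these three gaps by treating an attack as an imitation problem. The honest protocol plays the role of a teacher with transcript law $P$, and the attacked execution is a student with law $Q$. We first show how to produce $Q$ exactly with about $\sqrt{n\KL(Q\|P)}$ corruptions, provided that $Q$ never makes a message much less likely than $P$ does (Section~\ref{sec:simulation}). We then show that a protocol which resists attacks toward $0$ always has such a law $Q$ concentrated on output $1$ (Section~\ref{sec:forcing}).

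Formally, let $\eps(k)$ be the smallest failure probability of an adaptive adversary with $k$ corruptions that aims for the easier of the two outputs. For odd $n$ and $1\le k<n/2$, we prove
\[
 \sup_{n\text{-party protocols}}\eps(k)
 =\frac12\exp\left(-\Theta\left(\frac k{\sqrt n}+\frac{k^2}n\right)\right).
\]
Majority attains this order. No protocol therefore improves on its resilience by more than a constant factor, at any level of bias. Table~\ref{tab:results} lists the explicit bounds.

\begin{table}[H]
\centering\small
\caption{Upper bounds on the failure probability of an attack with $k$ corruptions.}
\label{tab:results}
\renewcommand{\arraystretch}{1.25}
\begin{tabular}{@{}lllll@{}}
\toprule
Adversary & Protocols & Budget & Failure probability & Source\\
\midrule
Adaptive & All & $\widetilde O(\sqrt n)$ & $(\log\log n)^{-\Omega(1)}$ & Haitner--Karidi-Heller\\
Adaptive & All & $k\le\sqrt n$ & $\frac12-k/(8000\sqrt n)$ & Theorem~\ref{thm:main}\\
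Adaptive & All & Any $k$ & $\sqrt2\,e^{-k^2/(22n)}$ & Theorem~\ref{thm:main}\\
Adaptive & Single-turn & Any $k$ & $e^{-k^2/(2n)}$ & Theorem~\ref{thm:single}\\
Strongly adaptive & All & Any $k$ & $p^{-1/2}e^{-k^2/(9n)}$ & Theorem~\ref{thm:strong}\\
\bottomrule
\end{tabular}
\par\smallskip
In the last row the adversary forces any prescribed event of honest probability $p$.
\end{table}

\paragraph{Related work.}
The closest earlier result is that of \citet{haitner2020}, and we keep two of their ideas. Corrupted parties are chosen at random and tilt their messages gently, and a protocol that permits large steps toward $0$ is attacked toward $0$. Our method of accounting resembles that of \citet{liu2026}. They compare two sequential policies through prefix likelihood ratios truncated at one. They also bound the squared Hellinger distance of the trajectory laws by $6\,\E_Q[\min\{1,K\}]$, where $K$ is the accumulated local reverse KL, with no horizon factor. We prove a counterpart for each party separately. Because a corruption cannot be undone, our truncation must be monotone in time. Appendix~\ref{app:related} discusses other work.

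\section{Problem formulation}

\paragraph{Notation.}
Let $[n]=\{1,\dots,n\}$. Logarithms are natural. For nodes of a rooted tree, $u\preceq v$ means that $u$ lies on the path from the root to $v$, and $u\prec v$ excludes $u=v$. A \emph{stopping node} is the first node on a random root-to-leaf path that belongs to a given set containing all leaves.

\paragraph{Setting.}
An $n$-party \emph{protocol} is a finite tree with root $o$ whose nodes are transcript prefixes. Each internal node $v$ has a speaker $i(v)\in[n]$ and a strictly positive distribution $P(\cdot\mid v)$ on a finite set of messages. Message $m$ leads to the child $vm$. Each leaf $\tau$ has an output $\out(\tau)\in\{0,1\}$. We write $P(v)$ for the probability that an honest execution passes through $v$, and $\E_m$ for expectation over $m\sim P(\cdot\mid v)$. A protocol is \emph{single-turn} if each party speaks at most once on every path.

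This description also covers parties with private coins. Given the transcript, the coins of an uncorrupted party are conditioned only on being consistent with its own messages. Its next message therefore has law $P(\cdot\mid v)$. Our adversaries never inspect private coins and only send messages of positive honest probability.

\paragraph{Corruption models.}
The adversary is computationally unbounded and may be randomized. It chooses all later messages of every party that it corrupts.
\begin{itemize}
\item An \emph{adaptive} adversary may corrupt parties before the first message and between messages. It cannot alter a message that has been sent.
\item A \emph{strongly adaptive} adversary \citep{goldwasser2015} may also see the message of an honest speaker, corrupt the speaker, and replace that message.
\end{itemize}

\paragraph{Ratio assumptions.}
A \emph{target} is a distribution $Q$ on leaves. Define $Q(v)$ and $Q(m\mid v)$ as for $P$, with $Q(\cdot\mid v)=P(\cdot\mid v)$ when $Q(v)=0$. The following conditions concern targets that we construct. Our main theorems assume nothing about the protocol.

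\begin{assumption}[One-step floor]\label{ass:floor}
There is $\eta>0$ with $Q(m\mid v)\ge e^{-\eta}P(m\mid v)$ for all $v$ and $m$.
\end{assumption}
\begin{assumption}[Transcript ceiling]\label{ass:cap}
There is $B\ge0$ with $Q(\tau)\le e^BP(\tau)$ for every leaf $\tau$.
\end{assumption}

\paragraph{Budget and failure probability.}
An adversary has \emph{budget} $k$, a positive integer, if it corrupts at most $k$ parties in every execution. Let $\eps_b(k)$ be the minimum of $\Prob\{\out\ne b\}$ over adaptive adversaries with budget $k$, and let
\[
 \eps(k)=\min\{\eps_0(k),\eps_1(k)\}.
\]
For a protocol with a fair honest output, $\frac12-\eps(k)$ is the largest attainable bias.

\section{Attacks by adaptive adversaries}

We begin with the obstacle created by repeated speaking. We then give a simulation that avoids it, and construct the targets to which the simulation is applied.

\subsection{Why message-by-message attacks can fail}

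Suppose each party sends $R$ uniform bits. Let $Q$ make the bits independent with mean $(1+\gamma)/2$, where $\gamma=1/\sqrt{nR}$. This shifts their sum by one standard deviation, and $\KL(Q\|P)\le1$. The direct way to produce $Q$ is to dictate a $1$ in each round independently with probability $\gamma$. Each party is then corrupted with probability at least $1-e^{-\sqrt{R/n}}$, which tends to one as $R$ grows. This attack pays for the sum of the local discrepancies. To remove the dependence on $R$, we compare the two laws on whole prefixes.

\subsection{Truncating each party's prefix ratio}\label{sec:simulation}

The ratio $L(v)=Q(v)/P(v)$ factors over the parties as $L=\prod_iL_i$, where
\[
 L_i(v)=\prod_{um\preceq v:\ i(u)=i}\frac{Q(m\mid u)}{P(m\mid u)}.
\]
The two laws share a fraction $\min\{1,L(v)\}$ of the honest mass at $v$. Its analogue for party $i$ is $\min\{1,L_i(v)\}$, and we would like to leave party $i$ honest on this mass. Since honest mass can only decrease, we use the running minimum:
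\begin{equation}\label{eq:q}
 \uL_i(v)=\min_{u\preceq v}L_i(u)\le1,\qquad
 q_i(v)=1-\frac{\uL_i(v)}{L_i(v)}\quad\text{when }Q(v)>0.
\end{equation}
An adaptive adversary acts before it sees the next message, so it keeps a further margin and uses $h_i=e^{-\eta}\uL_i$. Algorithm~\ref{alg:sim} leaves party $i$ honest on mass $h_i$. The remaining mass $L_i-h_i$ is corrupted and absorbs all changes of $L_i$. Further corruption is needed only when $L_i$ reaches a new minimum.

\begin{algorithm}[H]
\caption{Simulation by truncated prefix ratios}\label{alg:sim}
\small
\begin{algorithmic}[1]
\Require A target $Q$ satisfying Assumption~\ref{ass:floor}.
\State Set $v=o$. Put each party in the corrupted set $C$ independently with probability $1-e^{-\eta}$.
\While{$v$ is not a leaf}
 \State Let $i=i(v)$.
 \If{$i\in C$}
  \State Send $m$ with probability $\displaystyle P(m\mid v)\,\frac{L_i(vm)-h_i(v)}{L_i(v)-h_i(v)}$.
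 \Else
  \State Let party $i$ send its honest message $m$.
  \State Add $i$ to $C$ with probability $1-h_i(vm)/h_i(v)$.
 \EndIf
 \State Set $v=vm$.
\EndWhile
\end{algorithmic}
\end{algorithm}

Define the accumulated reverse KL of party $i$ and its clipped mean by
\[
 K_i(\tau)=\sum_{v\prec\tau:\ i(v)=i}\KL\bigl(Q(\cdot\mid v)\,\|\,P(\cdot\mid v)\bigr),
 \qquad \overline K_i=\E_Q[\min\{1,K_i\}].
\]

\begin{theorem}[Exact simulation]\label{thm:sim}
Under Assumption~\ref{ass:floor}, Algorithm~\ref{alg:sim} is an adaptive adversary whose transcript has law $Q$. Its final corrupted set satisfies
\begin{equation}\label{eq:mean}
 \E|C|\le n\eta+\sum_{i=1}^n\sqrt{5\overline K_i}\le n\eta+\sqrt{5n\KL(Q\|P)}.
\end{equation}
If Assumption~\ref{ass:cap} also holds, then for every $u\ge0$,
\begin{equation}\label{eq:tail}
 \Prob\{|C|\ge n\eta+u\}\le\exp\left(\frac B2-\frac{u^2}{9n}\right).
\end{equation}
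\end{theorem}

The proof, in Appendix~\ref{app:sim}, rests on two facts. Given the transcript, the parties are corrupted independently, with probabilities at most $\eta+q_i$. Moreover, $L^{-1/2}\exp(\frac18\sum_iq_i^2)$ is dominated by a $Q$-supermartingale that starts at one.

\subsection{Forcing an output}\label{sec:forcing}

\begin{theorem}[Adaptive attack]\label{thm:main}
Every $n$-party protocol satisfies
\begin{align}
 \eps_0(k_0)\,\eps_1(k_1)&\le2\exp\left(-\frac{k_0k_1}{11n}\right)
 &&\text{for all }k_0,k_1\ge1,\label{eq:large}\\
 \eps(k)&\le\frac12-\frac{k}{8000\sqrt n}
 &&\text{for }1\le k\le\sqrt n.\label{eq:small}
\end{align}
Consequently, $\eps(k)\le\frac12\exp(-c(k/\sqrt n+k^2/n))$ for all $k\ge1$, where $c>0$ is universal.
\end{theorem}

By \eqref{eq:large}, a budget of $\lceil\sqrt{22n\log(2/\delta)}\rceil$ forces some output with probability at least $1-\delta$. Taking $\delta=2^{-\operatorname{polylog}n}$ answers the question of \citet{haitner2020}. Taking $\delta$ constant shows that no protocol tolerates $\omega(\sqrt n)$ corruptions. The classical analysis of majority, which we include for completeness, shows that both terms in the exponent have the right order.

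\begin{theorem}[Optimality]\label{thm:majority}
Let $n$ be odd and $1\le k<n/2$. The protocol that outputs the majority of one uniform bit per party has $\eps^{\rm maj}(k)\ge\frac12\exp(-c'(k/\sqrt n+k^2/n))$, where $c'$ is universal.
\end{theorem}

\begin{proof}[Proof sketch of Theorem~\ref{thm:main}]
Conditioning $P$ on output $1$ may violate Assumption~\ref{ass:floor}, because one message can destroy the chance of that output. Let $f_j(v)$ be the smallest probability of output $1$ from $v$ when $j$ messages may be dictated. If $f_k(o)$ is small, we attack toward $0$. Otherwise, consider
\[
 W(v)=\max_{0\le j\le k}e^{-\eta(k-j)}f_j(v).
\]
This is a submartingale under $P$. Every message satisfies $f_{j-1}(vm)\ge f_j(v)$, since it could have been dictated. Hence $W(vm)\ge e^{-\eta}W(v)$ as long as the maximizing index is positive.

We tilt each message by $W(vm)/W(v)$, truncated from above so that the tilt has mean one, and stop tilting when $j=0$ becomes a maximizer. The resulting target satisfies both assumptions with $e^B=1/f_k(o)$. It gives output $0$ probability at most $e^{-\eta k}/f_k(o)$. Theorem~\ref{thm:sim} with $\eta$ of order $k/n$ then yields \eqref{eq:large}.

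For small $k$, the probability of exceeding the budget can be much larger than the bias we seek. We use a milder tilt and show that stopping at the budget retains half of the expected gain of each step. The full proofs are in Appendices~\ref{app:target}--\ref{app:small}.
\end{proof}

\paragraph{Sharper bound for single-turn protocols.}
When each party speaks once, a direct induction gives the exact exponent, even with long and nonuniform messages.

\begin{theorem}[Single-turn attack]\label{thm:single}
For every single-turn protocol and $k_0+k_1\le n$,
\[
 \eps_0(k_0)\,\eps_1(k_1)\le\binom{n-k_0}{k_1}\Big/\binom n{k_1}\le e^{-k_0k_1/n}.
\]
The product is zero if $k_0+k_1>n$. For odd $n$ and $1\le k<n/2$, we have $\eps(k)\le2n\,\eps^{\rm maj}(k)$.
\end{theorem}

\subsection{The limitation of adaptive corruption}\label{sec:limit}

An adaptive adversary cannot in general choose the output, as \citet{haitner2020} note. Let each party send $1$ with probability $2^{-1/n}$ and $0$ otherwise, and output the AND of the bits. The honest output is fair. At least $n-k$ bits are honest under any attack, so $\eps_1(k)\ge1-2^{-(n-k)/n}$. Inequality \eqref{eq:large} quantifies the price of such one-sided protection. If $\eps_1(k_1)$ is bounded below by a constant, then $O((n/k_1)\log(2/\delta))$ corruptions force output $0$ with probability $1-\delta$.

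\section{Attacks by strongly adaptive adversaries}

A strongly adaptive adversary can reject a message after seeing it. It needs no margin, and it can simulate every target.

\begin{theorem}[Strongly adaptive attack]\label{thm:strong}
For every target $Q$, some strongly adaptive adversary produces the transcript law $Q$ and satisfies \eqref{eq:mean} with $\eta=0$. Under Assumption~\ref{ass:cap}, it also satisfies \eqref{eq:tail} with $\eta=0$. Consequently, for every set $A$ of leaves with $P(A)=p>0$, a strongly adaptive adversary with budget $k$ makes the transcript land in $A$ except with probability $p^{-1/2}e^{-k^2/(9n)}$.
\end{theorem}

When each party sends one independent message, this is the familiar concentration of product measures in Hamming distance. The theorem shows that the same concentration holds under arbitrary interaction, when distance is counted in parties. The proof is in Appendix~\ref{app:strong}.

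\section{Conclusion}

Majority is an optimal adaptively secure coin-flipping protocol up to a constant factor in the budget, from one corruption to linearly many. Two questions remain. We do not know whether the exact exponent of Theorem~\ref{thm:single} extends to parties that speak repeatedly. Our adaptive attack also solves a dynamic program on the protocol tree, and we make no claim about efficient adversaries.

\appendix

\section{Related work}\label{app:related}

\paragraph{Single-turn protocols.}
\citet{lls1989} prove the optimality of threshold functions when each party sends one uniform bit. \citet{goldwasser2015} treat symmetric one-round protocols with long messages. \citet{kalai2018} attack all single-turn protocols with $\widetilde O(\sqrt n)$ corruptions. Theorem~\ref{thm:single} removes the logarithmic loss for this class and identifies the exponent. For strongly adaptive adversaries, \citet{etesami2020,etesami2021} give single-turn attacks of optimal order for large and small budgets, respectively. Unlike ours, their attacks run in polynomial time.

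\paragraph{Attacks that pay for each message.}
\citet{cleve1993} study the gaps of the martingale of conditional output probabilities. \citet{aspnes1998} analyzes a budgeted adversary that hides coin flips, by induction on the game tree. These bounds depend on the number of steps. Budgeted values such as our $f_j$ are standard in this literature.

\paragraph{Concentration of measure.}
For product measures, bounding a sum of squared disagreement probabilities by a KL divergence is the route of \citet{marton1996} to the convex-distance inequality of \citet{talagrand1995}. Lemma~\ref{lem:super} is an interactive analogue. Its potential is a discrete-time instance of the running-extremum construction of \citet{azema1979}. Stopping when the accumulated local KL passes one, as in the proof of \eqref{eq:mean}, follows the clipping argument of \citet{liu2026}.

\section{Adaptive adversaries}

\subsection{Exact simulation}\label{app:sim}

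Let $C_v$ be the corrupted set when Algorithm~\ref{alg:sim} arrives at $v$. It includes the initial corruptions and any corruption made just after the last message.

\begin{lemma}[Joint law]\label{lem:joint}
For every node $v$ and every $D\subseteq[n]$,
\begin{equation}\label{eq:joint}
 \Prob\{v\text{ is reached},\ C_v=D\}
 =P(v)\prod_{i\notin D}h_i(v)\prod_{i\in D}\bigl(L_i(v)-h_i(v)\bigr).
\end{equation}
Hence $v$ is reached with probability $Q(v)$. Given this event, the events $\{i\in C_v\}$ are independent, with probabilities $1-h_i(v)/L_i(v)\le\eta+q_i(v)$.
\end{lemma}
\begin{proof}
Let $i=i(v)$. Assumption~\ref{ass:floor} gives $L_i(vm)\ge e^{-\eta}L_i(v)\ge h_i(v)$. Also $\E_m[L_i(vm)]=L_i(v)>h_i(v)$ and $0<h_i(vm)\le h_i(v)$. All probabilities in the algorithm are therefore valid.

At the root, $L_j=1$ and $h_j=e^{-\eta}$ for every $j$, so \eqref{eq:joint} holds. Suppose it holds at $v$. The step from $v$ to $vm$ reads and changes only the status of $i$, and leaves $L_j$ and $h_j$ unchanged for $j\ne i$. Remove the common factor $P(m\mid v)$. The new weight of ``$i$ is honest'' is
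\[
 h_i(v)\cdot\frac{h_i(vm)}{h_i(v)}=h_i(vm).
\]
The new weight of ``$i$ is corrupted'' is the sum of the weights of an earlier and a new corruption,
\[
 \bigl(L_i(vm)-h_i(v)\bigr)+\bigl(h_i(v)-h_i(vm)\bigr)=L_i(vm)-h_i(vm).
\]
This proves \eqref{eq:joint}. Summing over $D$ gives $P(v)L(v)=Q(v)$, and the product form gives independence. Finally, $1-h_i/L_i=1-e^{-\eta}(1-q_i)\le\eta+q_i$.
\end{proof}

\begin{lemma}[Cost of truncation]\label{lem:super}
For every target $Q$, set $I\subseteq[n]$, and stopping node $\nu$,
\[
 \E_Q\left[\prod_{i\in I}\frac{\exp(q_i(\nu)^2/8)}{\sqrt{L_i(\nu)}}\right]\le1.
\]
\end{lemma}
\begin{proof}
On nodes with $Q(v)>0$, define
\[
 F_i(v)=\frac{L_i(v)+\uL_i(v)}{2\sqrt{\uL_i(v)}}.
\]
For $i=i(v)$ and $Q(m\mid v)>0$,
\begin{equation}\label{eq:tangent}
 F_i(vm)\le\frac{L_i(vm)+\uL_i(v)}{2\sqrt{\uL_i(v)}}.
\end{equation}
This is an equality if the minimum does not change. Otherwise $F_i(vm)=\sqrt{L_i(vm)}$, and it is the AM--GM inequality. The right side of \eqref{eq:tangent} is nonnegative for every $m$ and has $P(\cdot\mid v)$-mean $F_i(v)$. Thus
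\[
 \sum_{m:\,Q(m\mid v)>0}Q(m\mid v)\frac{F_i(vm)}{L_i(vm)}
 =\frac1{L_i(v)}\sum_{m:\,Q(m\mid v)>0}P(m\mid v)F_i(vm)\le\frac{F_i(v)}{L_i(v)}.
\]
Only the speaker's factor changes in a step. Hence $\prod_{i\in I}F_i/L_i$ is a $Q$-supermartingale that starts at one. By \eqref{eq:q},
\[
 \frac{L_i}{F_i^2}=\frac{4(1-q_i)}{(2-q_i)^2}=1-\frac{q_i^2}{(2-q_i)^2}\le e^{-q_i^2/4},
\]
so $F_i/L_i\ge L_i^{-1/2}e^{q_i^2/8}$. Optional stopping on the finite tree proves the lemma.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:sim}]
Lemma~\ref{lem:joint} gives the transcript law.

\emph{Expected size.}
Fix $i$. Let $\nu$ be the first node at which $i$ speaks and its accumulated local KL, including the term at that node, exceeds one. Let $\nu=\tau$ if there is no such node. The terms of $K_i$ strictly before $\nu$ sum to at most $\min\{1,K_i\}$. Conditioning on each prefix therefore gives $\E_Q[\log L_i(\nu)]\le\overline K_i$. Lemma~\ref{lem:super} with $I=\{i\}$ and Jensen's inequality give
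\[
 \E_Q[q_i(\nu)^2]\le4\,\E_Q[\log L_i(\nu)]\le4\overline K_i.
\]
Since $q_i\le1$ and $Q\{\nu\ne\tau\}=Q\{K_i>1\}\le\overline K_i$, we obtain $\E_Q[q_i(\tau)^2]\le5\overline K_i$. Lemma~\ref{lem:joint} now yields the first inequality in \eqref{eq:mean}. The second follows from Cauchy--Schwarz and the chain rule $\sum_i\E_Q[K_i]=\KL(Q\|P)$.

\emph{Tail.}
For $\theta\ge0$,
\begin{align*}
 \E\bigl[e^{\theta(|C|-n\eta)}\mid\tau\bigr]
 &\le\exp\Bigl(\theta\sum_iq_i(\tau)+\frac{n\theta^2}8\Bigr)
 \tag{Lemmas~\ref{lem:joint} and \ref{lem:aux}(a)}\\
 &\le\exp\Bigl(\frac18\sum_iq_i(\tau)^2+\frac94n\theta^2\Bigr).
 \tag{$\theta q\le q^2/8+2\theta^2$}
\end{align*}
Lemma~\ref{lem:super} with $I=[n]$ and $L(\tau)\le e^B$ gives $\E_Q[\exp(\frac18\sum_iq_i(\tau)^2)]\le e^{B/2}$. Markov's inequality with $\theta=2u/(9n)$ proves \eqref{eq:tail}.
\end{proof}

\subsection{Construction of the target}\label{app:target}

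At a leaf, set $f_j(\tau)=\out(\tau)$ for all $j\ge0$. At an internal node, set
\begin{equation}\label{eq:dp}
 f_0(v)=\E_m[f_0(vm)],\qquad
 f_j(v)=\min\Bigl\{\E_m[f_j(vm)],\ \min_mf_{j-1}(vm)\Bigr\}\quad(j\ge1).
\end{equation}
Thus $f_0(v)$ is the honest probability of output $1$ from $v$, and $0\le f_j\le f_0$ by induction. An adversary attains $f_j(o)$ by following the minimizers in \eqref{eq:dp}. It dictates at most $j$ messages and corrupts their speakers just beforehand. All other messages are drawn from $P$. Hence
\begin{equation}\label{eq:zero}
 \eps_0(j)\le f_j(o).
\end{equation}

Fix an integer $k\ge1$ and reals $\eta>0$, $a\ge0$, $\lambda>0$. Define
\[
 X(v)=a+\lambda f_0(v),\qquad
 W(v)=\max_{0\le j\le k}e^{-\eta(k-j)}\bigl(a+\lambda f_j(v)\bigr),\qquad w=W(o).
\]
Then $X$ is a $P$-martingale, and
\begin{equation}\label{eq:W}
 e^{-\eta k}X\le W\le X,\qquad w\ge a+\lambda f_k(o).
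\end{equation}
Call $v$ \emph{exposed} if $W(v)=e^{-\eta k}X(v)$. Let $\sigma$ be the first node that is exposed or is a leaf.

\begin{lemma}[Target with a floor]\label{lem:target}
If $w>0$, there is a target $Q$ satisfying Assumption~\ref{ass:floor} with parameter $\eta$ such that, on every path,
\[
 wL(v)\le W(v)\quad\text{for all }v\preceq\sigma,\qquad L(\tau)=L(\sigma).
\]
\end{lemma}
\begin{proof}
Let $v\prec\sigma$. Since $v$ is not exposed, $W(v)>0$ and the maximum defining $W(v)$ is attained at some $j\ge1$. By \eqref{eq:dp},
\begin{align*}
 \E_m[W(vm)]&\ge e^{-\eta(k-j)}\bigl(a+\lambda\E_m[f_j(vm)]\bigr)\ge W(v),\\
 W(vm)&\ge e^{-\eta(k-j+1)}\bigl(a+\lambda f_{j-1}(vm)\bigr)\ge e^{-\eta}W(v)\quad\text{for every }m.
\end{align*}
The function $t\mapsto\E_m[\min\{t,W(vm)/W(v)\}]$ is continuous. It is at most one at $t=1$, and at least one for large $t$ by the first inequality. Choose $t_v\ge1$ at which it equals one, and set
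\[
 Q(m\mid v)=P(m\mid v)\min\{t_v,W(vm)/W(v)\}.
\]
The second inequality gives the floor. From $\sigma$ onward, set $Q(\cdot\mid v)=P(\cdot\mid v)$. Multiplying the one-step ratios along a path proves both remaining claims.
\end{proof}

\subsection{Large budgets}

\begin{proof}[Proof of \eqref{eq:large}]
By exchanging the two outputs, we may assume $k_0\le k_1$. Let $\phi=f_{k_0}(o)$. If $\phi=0$, the claim follows from \eqref{eq:zero}. Otherwise apply Lemma~\ref{lem:target} with
\[
 k=k_0,\qquad a=0,\qquad\lambda=1,\qquad\eta=\frac{k_1}{11n}.
\]
By \eqref{eq:W}, $w\ge\phi$ and $W\le1$. Thus $L(\tau)\le W(\sigma)/w\le1/\phi$, and Assumption~\ref{ass:cap} holds with $e^B=1/\phi$.

Suppose $\out(\tau)=0$. Then $\sigma$ is exposed or is a leaf with $W(\sigma)=0$. In both cases $W(\sigma)\le e^{-\eta k_0}$, so $L(\tau)\le e^{-\eta k_0}/\phi$. Summing over such leaves gives $Q\{\out=0\}\le e^{-\eta k_0}/\phi$.

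Run Algorithm~\ref{alg:sim}, but abandon it as soon as it calls for more than $k_1$ corruptions in total. This adversary has budget $k_1$. It obtains output $1$ whenever the full simulation does so with $|C|\le k_1$. By \eqref{eq:tail} with $u=10k_1/11$,
\[
 \eps_1(k_1)\le\frac1\phi\exp\left(-\frac{k_0k_1}{11n}\right)
 +\frac1{\sqrt\phi}\exp\left(-\frac{100k_1^2}{1089n}\right)
 \le\frac2\phi\exp\left(-\frac{k_0k_1}{11n}\right).
\]
The last step uses $\phi\le1$, $k_0\le k_1$, and $100/1089>1/11$. Multiply by $\eps_0(k_0)\le\phi$.
\end{proof}

\subsection{Small budgets}\label{app:small}

\begin{proof}[Proof of \eqref{eq:small}]
Let $z=k/\sqrt n\le1$ and $\beta=z/8000$. If $f_k(o)\le\frac12-\beta$, use \eqref{eq:zero}. If $f_0(o)\ge\frac12+\beta$, no corruption is needed. We may therefore assume
\begin{equation}\label{eq:fair}
 \tfrac12-\beta<f_k(o)\le f_0(o)<\tfrac12+\beta.
\end{equation}
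Apply Lemma~\ref{lem:target} with $a=1$, $\lambda=z$, and $\eta=k/(4n)$, so that $\eta k=z^2/4$. By \eqref{eq:W} and \eqref{eq:fair},
\begin{equation}\label{eq:w}
 1+z(\tfrac12-\beta)\le w\le2,\qquad X(o)-w\le2z\beta=\frac{z^2}{4000}.
\end{equation}
Let $\nu$ be the first node that equals $\sigma$ or satisfies $\sum_iq_i>k/4$. Since $L$ is a $P$-martingale,
\[
 \chi:=\E_P[(L(\nu)-1)^2]=\E_Q[L(\nu)]-1.
\]

\emph{The stopped target differs from $P$.}
We claim that $\chi>z^2/2000$. Suppose not. With all functions evaluated at $\nu$, define
\[
 E_1=\Bigl\{|L-1|>\frac z{20}\Bigr\},\qquad
 E_2=\Bigl\{\sum_iq_i>\frac k4\Bigr\}\setminus E_1,\qquad
 E_3=\Bigl\{X-wL>\frac{z^2}{10}\Bigr\}.
\]
Chebyshev's inequality gives $P(E_1)\le0.2$. Since $Q$ has full support, Lemma~\ref{lem:super} with $I=[n]$ and $e^x\ge1+x$ give $\E_P[\sqrt L\,(1+\frac18\sum_iq_i^2)]\le1$. Therefore
\[
 \frac18\E_P\Bigl[\sqrt L\sum_iq_i^2\Bigr]\le1-\E_P[\sqrt L]
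 =\frac12\E_P[(\sqrt L-1)^2]\le\frac\chi2.
\]
On $E_2$ we have $\sqrt L\ge1/2$, and $\sum_iq_i^2\ge z^2/16$ by Cauchy--Schwarz. Hence $P(E_2)\le128\chi/z^2\le0.064$. Finally, $X-wL\ge X-W\ge0$ at $\nu$, and its $P$-mean is $X(o)-w$. Markov's inequality and \eqref{eq:w} give $P(E_3)\le0.0025$.

With probability at least $0.73$, none of the three events occurs. In that case $\sum_iq_i\le k/4$, so $\nu=\sigma$. Moreover, $\sigma$ is not exposed, since that would give
\[
 X-wL\ge X-W=(1-e^{-z^2/4})X\ge z^2/8.
\]
Thus $\nu$ is a leaf, and
\[
 |1+z\out(\nu)-w|\le|X-wL|+w|L-1|\le\frac{z^2}{10}+\frac z{10}\le\frac z5.
\]
At most one output value satisfies this inequality. That value has honest probability at least $0.73$, contradicting \eqref{eq:fair}. This proves the claim.

\emph{Enforcing the budget.}
Run Algorithm~\ref{alg:sim} until the first node $\zeta$ that equals $\nu$ or has $|C_\zeta|>k$. Do not carry out the corruptions drawn on arrival at $\zeta$. From $\zeta$ onward, draw the messages of corrupted parties from $P$. This adversary has budget $k$, and it obtains output $1$ with probability $\E[f_0(\zeta)]$.

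Fix a node $v\prec\nu$ with speaker $i$, and consider the full simulation conditioned on reaching $v$. If $i\notin C_v$, the expected increment of $L$ is zero. If $i\in C_v$, it is a number $d(v)$ that does not depend on the rest of $C_v$. By Lemma~\ref{lem:joint}, the next message has law $Q(\cdot\mid v)$ after averaging over $C_v$. Hence
\[
 \Prob\{i\in C_v\mid v\}\,d(v)=\Delta(v),\qquad
 \Delta(v):=L(v)\left(\sum_m\frac{Q(m\mid v)^2}{P(m\mid v)}-1\right)\ge0.
\]
The same lemma shows that $|C_v\setminus\{i\}|$ is conditionally independent of the status of $i$, with mean at most $n\eta+k/4=k/2$. By Markov's inequality, it is at most $k-1$ with probability at least $1/2$. Corrupted sets only grow, so $v\prec\zeta$ exactly when $v$ is reached and $|C_v|\le k$. Summing the expected increments gives
\begin{align*}
 \E[L(\zeta)]-1
 &=\sum_{v\prec\nu}Q(v)\,\Prob\{i(v)\in C_v,\ |C_v|\le k\mid v\}\,d(v)\\
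 &\ge\frac12\sum_{v\prec\nu}Q(v)\Delta(v)
 =\frac12\bigl(\E_Q[L(\nu)]-1\bigr)=\frac\chi2.
\end{align*}
Here the sums range over all nodes of the tree that strictly precede the stopping node $\nu$.

\emph{Resulting bias.}
Since $\zeta\preceq\sigma$, we have $X(\zeta)\ge W(\zeta)\ge wL(\zeta)$. Using $w\ge1$, $\chi/2\ge2z\beta$, and \eqref{eq:w},
\[
 1+z\,\E[f_0(\zeta)]=\E[X(\zeta)]\ge w\Bigl(1+\frac\chi2\Bigr)
 \ge1+z(\tfrac12-\beta)+2z\beta.
\]
Thus the attack obtains output $1$ with probability at least $\frac12+\beta$.
\end{proof}

\begin{proof}[Completion of the proof of Theorem~\ref{thm:main}]
Let $z=k/\sqrt n$. For $z\le1$, \eqref{eq:small} gives $\eps(k)\le\frac12e^{-z/4000}$. For $1<z<7$, monotonicity gives $\eps(k)\le\eps(\lfloor\sqrt n\rfloor)\le\frac12e^{-1/8000}$. For $z\ge7$, \eqref{eq:large} gives $\eps(k)\le\sqrt2e^{-z^2/22}\le\frac12e^{-z^2/44}$. In its range, each bound is at most $\frac12e^{-c(z+z^2)}$ for a universal $c>0$.
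\end{proof}

\subsection{Majority and single-turn protocols}

\begin{proof}[Proof of Theorem~\ref{thm:majority}]
Let $N=n-k\ge n/2$ and $z=k/\sqrt n$. At least $N$ bits are sent by honest speakers, and the first $N$ of these are independent and uniform. The attack fails if $(n+1)/2$ of them oppose it. Hence
\begin{equation}\label{eq:maj}
 \eps^{\rm maj}(k)\ge\alpha:=\Prob\{\Bin(N,1/2)\ge(n+1)/2\}.
\end{equation}
There are at most $k$ integers in $[N/2,(n+1)/2)$. Lemma~\ref{lem:aux}(b) gives $\alpha\ge\frac12-2z$, which is at least $\frac12e^{-8z}$ for $z\le1/8$.

For $z>1/8$, put $p=(n+1)/(2N)\le1$. By Lemma~\ref{lem:aux}(c), the event in \eqref{eq:maj} has probability at least $1/2$ under $\Bin(N,p)$. Lemma~\ref{lem:aux}(d) then gives
\[
 \tfrac12\log(1/\alpha)-\log2\le N(2p-1)^2=\frac{(k+1)^2}N\le8z^2.
\]
Thus $\alpha\ge\frac14e^{-16z^2}$, which has the required form for $z>1/8$.
\end{proof}

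\begin{proof}[Proof of Theorem~\ref{thm:single}]
Define $g_l$ as in \eqref{eq:dp}, with $1-\out$ at the leaves, so that $\eps_1(l)\le g_l(o)$. For integers $j,l,t\ge0$, let
\[
 H_t(j,l)=\frac{(t-j)!\,(t-l)!}{t!\,(t-j-l)!}\quad\text{if }j+l\le t,
 \qquad H_t(j,l)=0\quad\text{otherwise}.
\]

\emph{Product bound.}
We show by induction on $t$ that $f_j(v)g_l(v)\le H_t(j,l)$ whenever at most $t$ messages remain after $v$. At a leaf the product is zero. Suppose $j=0$. If $l\le t$, the bound is one. If $l>t$ and $f_0(v)>0$, all remaining messages can be dictated to reach output $1$, so $g_l(v)=0$. The case $l=0$ is symmetric.

Now let $j,l\ge1$, and let $v$ be internal with at most $t+1$ messages remaining. Write
\[
 x=f_j(v),\quad y=g_l(v),\quad x_m=f_j(vm),\quad y_m=g_l(vm),
\]
and put $H=H_t(j,l)$, $H'=H_t(j-1,l)$, $H''=H_t(j,l-1)$. By \eqref{eq:dp}, $x\le f_{j-1}(vm)$ and $y\le g_{l-1}(vm)$ for every $m$. Together with the induction hypothesis, this gives
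\[
 x\le\E_m[x_m],\qquad y\le\E_m[y_m],\qquad
 x_my_m\le H,\qquad xy_m\le H',\qquad x_my\le H''.
\]
If $j+l>t+1$, then $H'=0$, so $xy=0$. Otherwise, expand $(H'-xy_m)(H''-x_my)\ge0$ and average over $m$ to obtain
\[
 xy\,(H'+H''-H)\le H'H''.
\]
Let $s=t+1-j-l\ge0$ and $\Gamma=(t-j)!\,(t-l)!/(t!\,s!)$. Then $H=s\Gamma$, $H'=(t+1-j)\Gamma$, and $H''=(t+1-l)\Gamma$. Hence $H'+H''-H=(t+1)\Gamma$, and
\[
 xy\le\frac{(t+1-j)(t+1-l)}{t+1}\,\Gamma=H_{t+1}(j,l).
\]
This completes the induction. A single-turn protocol has at most $n$ messages, and for $k_0+k_1\le n$,
\[
 H_n(k_0,k_1)=\binom{n-k_0}{k_1}\Big/\binom n{k_1}
 =\prod_{u=0}^{k_1-1}\Bigl(1-\frac{k_0}{n-u}\Bigr)\le e^{-k_0k_1/n}.
\]

\emph{Comparison with majority.}
Let $r_u=\binom{n-u}{(n+1)/2}2^{-(n-u)}$. Then $\eps^{\rm maj}(k)\ge r_k$ by \eqref{eq:maj}, and $r_0\ge1/(2\sqrt n)$ by Lemma~\ref{lem:aux}(b). For $0\le u<k$,
\[
 \frac{r_{u+1}}{r_u}=\frac{n-2u-1}{n-u},\qquad
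 \frac{H_n(u+1,u+1)}{H_n(u,u)}=\frac{(n-2u)(n-2u-1)}{(n-u)^2}.
\]
Consequently,
\[
 \frac{r_k^2}{H_n(k,k)}=r_0^2\prod_{u=0}^{k-1}\frac{n-2u-1}{n-2u}
 \ge\frac1{4n}\prod_{u=0}^{k-1}\frac{n-2u-2}{n-2u}
 =\frac{n-2k}{4n^2}\ge\frac1{4n^2}.
\]
Thus $\eps(k)\le\sqrt{H_n(k,k)}\le2n\,\eps^{\rm maj}(k)$.
\end{proof}

\section{Strongly adaptive adversaries}\label{app:strong}

\begin{proof}[Proof of Theorem~\ref{thm:strong}]
Set $h_i=\uL_i$ and start with no corruptions. At a node $v$ with an honest speaker $i$, observe its message $m$. Keep the message with probability $h_i(vm)/h_i(v)$, and otherwise corrupt $i$. A corrupted speaker, whether new or old, sends $m$ with probability proportional to $P(m\mid v)(L_i(vm)-h_i(vm))$.

We verify \eqref{eq:joint} by induction. It holds at the root. In a step from $v$, the weight of sending $m$ and remaining honest is $P(m\mid v)h_i(vm)$. The total weight of a corrupted speaker is
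\[
 \bigl(L_i(v)-h_i(v)\bigr)+\E_m[h_i(v)-h_i(vm)]=\E_m[L_i(vm)-h_i(vm)].
\]
This is the normalizing constant of the corrupted message distribution. The weight of sending $m$ as a corrupted party is therefore $P(m\mid v)(L_i(vm)-h_i(vm))$, as required. A denominator vanishes only in a case of probability zero.

The conclusions of Lemma~\ref{lem:joint} thus hold with $\eta=0$ at every node with $Q(v)>0$. Lemma~\ref{lem:super} holds for every target, so the proof of Theorem~\ref{thm:sim} applies unchanged. For the last claim, take $Q=P(\cdot\mid A)$ and $e^B=1/p$, and abandon the simulation when it calls for corruption number $k+1$. Inequality \eqref{eq:tail} with $u=k$ bounds the failure probability.
\end{proof}

\section{Auxiliary lemmas}

We use the following textbook facts.

\begin{lemma}\label{lem:aux}
\begin{enumerate}
\item[(a)] (Hoeffding's lemma.) If $Y$ takes values in $[0,1]$, then $\E[e^{\theta Y}]\le\exp(\theta\E[Y]+\theta^2/8)$ for all real $\theta$.
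\item[(b)] For $N\ge1$, the largest point probability of $\Bin(N,1/2)$ lies in $[1/(2\sqrt N),1/\sqrt N]$.
\item[(c)] If $Np$ is an integer, then it is a median of $\Bin(N,p)$.
\item[(d)] For distributions $R,S$ and an event $E$, $\KL(R\|S)\ge R(E)\log(1/S(E))-\log2$. Moreover,
\[
 \KL\bigl(\Bin(N,p)\,\|\,\Bin(N,1/2)\bigr)=N\KL\bigl(\Ber(p)\,\|\,\Ber(1/2)\bigr)\le N(2p-1)^2.
\]
\end{enumerate}
\end{lemma}

\end{document}
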